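\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\uH}{\underline{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sd}{d}

\title{Separate Random Number Generation against a Distributed Tester}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
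Correlated sources cannot yield more independent random bits than their
joint entropy. We ask how many bits separate extractors can yield if the
outputs stay at separate sites and are compared only through a classical
public discussion of limited length. The discussion may have any number of
rounds and is overheard by a listener with side information. For arbitrary
sources on finite alphabets, we prove one-shot lower and upper bounds that
agree up to a shift logarithmic in the length of the discussion. They give
the exact rate region whenever each source has positive spectral
inf-entropy rate given the side information. For two dependent memoryless
sources without side information, both extractors can approach the marginal
entropies if and only if the sites speak at rates at most $H(X_1\mid X_2)$
and $H(X_2\mid X_1)$. For $n$ pairs of doubly symmetric bits and any
smaller positive rate of discussion, the number of bits that each extractor
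must discard is $(1+o(1))\log_2 n$. We also find the region for
simultaneous messages and, for memoryless sources that are conditionally
independent given the side information, the region when the listener may
speak. The extractors are seedless, but they are not explicit.
\end{abstract}

\section{Introduction}

Since von Neumann \cite{vN}, the theory of random number generation has
asked how many fair bits a given source can supply. For one source the
answer is its entropy, or in general its spectral inf-entropy rate
\cite{VV,Han}. For bits that are needed at several sites, there are two
lines of research.

In the first, the sites observe correlated sources and process them
separately. Building on \cite{Oohama,YAG}, Yang \cite{Yang} determined the
rates at which the outputs can be made jointly uniform and independent of
side information. Every set of sites is limited by its joint conditional
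entropy, so the region is dual to that of Slepian and Wolf \cite{SW}. The
tester in this problem sees all the outputs at once.

In the second, the sites share one uniform seed, and their strings only
have to look independent to protocols with little communication.
Impagliazzo, Nisan, and Wigderson \cite{INW} showed that the strings can
then be longer in total than the seed (see also \cite{NZ}). This criterion
fits the purpose of separate generation, because bits that are generated at
separate sites are usually consumed there.

Can correlated sources, with no common seed, also be stretched beyond their
joint entropy? Results on distributed testing \cite{AC,HLPS} seem
discouraging, since a bounded number of bits exposes the correlation of two
memoryless sources. Moreover, an extractor working near the entropy of its
source is almost one-to-one, and a one-to-one map hides nothing.
Nevertheless, the answer is positive, and the limit can be found exactly.
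Our contributions are the following.

1) We prove matching one-shot bounds and determine the rate region for any
number of general sources, each of positive entropy rate given the side
information (Theorem~\ref{region}). Yang's region is the case of unlimited
discussion. For two memoryless sources hashed at rates approaching their
entropies, \emph{detecting} the dependence costs as much as Slepian--Wolf
transmission of a whole source (Corollaries~\ref{two} and~\ref{many}).

2) We refine this result in three ways. One family of maps, truncated as
needed, serves all the memoryless sources that it covers. For doubly
symmetric binary sources, about $\log n$ discarded bits are necessary and
sufficient. Finally, simultaneous messages are in general weaker than
messages followed by one-bit replies, whereas further rounds add nothing.

3) We apply the method to sensors that observe a common memoryless
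phenomenon through independent noisy channels. An adversary knows the
phenomenon and takes part in the discussion. The exact region
(Theorem~\ref{active}) is dual to that of source coding with coded side
information \cite{Wyner,AK}.

Section~\ref{formulation} states the problem. Section~\ref{basic} contains
the one-shot bounds and the rate region, Section~\ref{refined} the
refinements, and Section~\ref{application} the application.

We end with notation. The base of $\log$ is $2$, $h$ is the binary entropy
function, $[m]=\{1,\dots,m\}$, and $z_+=\max\{z,0\}$. For vectors $v$ and
$w$, we put $v(S)=\sum_{i\in S}v_i$, and $v\wedge w$ is the coordinatewise
minimum. We write $x_S=(x_i)_{i\in S}$ and abbreviate $S\setminus\{j\}$ to
$S\setminus j$. Marginals of a measure are indicated by its arguments, and
$\|\nu\|$ is the total mass of $\nu$. We put
\[
\imath(x_S)=-\log P(x_S),\qquad
\imath(x_S\mid x_0)=-\log P(x_S\mid x_0).
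\]
The statistical distance is
$\sd(P,Q)=\frac12\sum_z|P(z)-Q(z)|=1-\sum_z\min\{P(z),Q(z)\}$.

\section{Problem Formulation}\label{formulation}

Source $i\in[m]$ is fed to its own extractor, and the output is handed to
agent $i$, who does not see the source. The agents hold a public
discussion. A listener knows source $0$, hears the discussion, and tries to
decide whether the agents hold extracted strings or truly random ones.
Everyone knows the extractors and has unlimited computing power.

\begin{definition}[Sources and extractors]
In the one-shot setting, $X=(X_0,X_1,\dots,X_m)$ is a random element of
$\cX_0\times\dots\times\cX_m$ with law $P$, where $\cX_0$ is at most
countable and the other alphabets are finite. Extractors are maps
$\varphi_i:\cX_i\to\cY_i=\{0,1\}^{\ell_i}$ for $i\in[m]$. We write
$Y=(\varphi_i(X_i))_{i\in[m]}$, and we let $U$ be uniform on
$\prod_i\cY_i$ and independent of $X$. The \emph{pure-random-bin}
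extractors $\Phi=(\Phi_i)_{i\in[m]}$ are obtained by choosing all values
$\Phi_i(u)$ independently and uniformly.
\end{definition}

\begin{definition}[Distributed tester]
A \emph{protocol} $\Pi$ is a finite binary tree. Each internal node belongs
to an agent $i$ and carries a map $\cY_i\to\{0,1\}$ that selects the next
node. The leaf reached on input $y$ is the transcript $\Pi(y)$. A
\emph{budget} is a finite nonempty set $\cB\subset\mathbf{Z}_{\ge0}^m$. The
protocol \emph{obeys} $\cB$ if, for each path from the root to a leaf,
there is $b\in\cB$ such that each agent $i$ owns at most $b_i+1$ nodes of
the path. We define
\[
d_\cB(X\mid\varphi)
=\sup_{\Pi\text{ obeys }\cB}
 \sd\bigl(P_{X_0\Pi(Y)},\,P_{X_0}P_{\Pi(U)}\bigr).
\]
\end{definition}

Thus every agent has one free bit, with which it can announce a verdict.
Coins and inputs that are independent of $X$ do not help the tester, since
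they can be fixed at their best values.

\begin{definition}[Achievable rate region]\label{achievable}
A general source is a sequence $X=(X^{(n)})_{n\ge1}$ of one-shot sources
with alphabets $\cX_i^n$. Let $\Gamma\subset\mathbf{R}_{\ge0}^m$ be compact
and nonempty. A vector $R\in\mathbf{R}_{\ge0}^m$ is \emph{achievable} if,
for every $\theta\in(0,1)$, there are extractors $\varphi^{(n)}$ such that
$d_{\cB_n}(X^{(n)}\mid\varphi^{(n)})\to0$, where
\begin{equation}\label{scaling}
\ell_i=\floor{\theta nR_i},\qquad
\cB_n=\{(\floor{\theta nc_i})_{i\in[m]}:c\in\Gamma\}.
\end{equation}
The set of achievable vectors is denoted by $\cR_\Gamma(X)$.
\end{definition}

The factor $\theta$ plays the role of the usual closure. A singleton
$\Gamma$ describes individual limits on the agents, and a simplex describes
a limit on the total length of the discussion.

\section{One-Shot Bounds and Achievable Rate Region}\label{basic}

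Fix the lengths $\ell=(\ell_i)_{i\in[m]}$. For $b\in\mathbf{R}_{\ge0}^m$
and $\gamma\in\mathbf{R}$, let $G(b,\gamma)$ be the set of all $x$ in the
support of $P$ such that
\begin{equation}\label{typical}
\imath(x_S)\ge\ell_j+b(S\setminus j)+\gamma,\qquad
\imath(x_S\mid x_0)\ge b(S)+\gamma
\qquad\text{whenever }j\in S\subseteq[m].
\end{equation}
Both one-shot bounds are expressed through
\[
\epsilon_\cB(\gamma)=\max_{b\in\cB}P\{X\notin G(b\wedge\ell,\gamma)\}.
\]

A \emph{box} is a set $A=A_1\times\dots\times A_m$ with
$A_i\subseteq\cY_i$. Its densities are $\mu_i=2^{-\ell_i}|A_i|$, and its
volume is $\mu(A)=\prod_i\mu_i$. Our main tool says that random bins give
nearly its due probability to \emph{every} sufficiently dense box.

\begin{theorem}\label{box}
Let $b\in\mathbf{R}_{\ge0}^m$, $\delta\in(0,1)$, $s>0$, and
\[
K=\frac{3m2^m}{\delta},\qquad
r\ge4K^{m+2}\bigl(s+m(\max_ib_i+m+3)\bigr).
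\]
With probability at least $1-\e^{-s}$, the pure-random-bin extractors have
the following property. For every box $A$ with $\mu_i\ge2^{-b_i}$ for all
$i$,
\begin{equation}\label{boxbound}
\sum_{x_0}\min\bigl\{P\{X_0=x_0,Y\in A\},\,P(x_0)\mu(A)\bigr\}
\ge\mu(A)\bigl(P\{X\in G(b,\log r)\}-\delta\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Put $\eta=\delta/(3m)$, so that $K=2^m/\eta$. For nonempty $S$, let
\[
\alpha(S)=r^{-1}\min_{j\in S}2^{-\ell_j-b(S\setminus j)},\qquad
\alpha_0(S)=r^{-1}2^{-b(S)}.
\]
For $i\notin S$ we have
\begin{equation}\label{recursion}
2^{b_i}\alpha(S\cup\{i\})\le\alpha(S),\qquad
2^{b_i}\alpha_0(S\cup\{i\})=\alpha_0(S).
\end{equation}

\emph{Step 1: A sequence of trimmed measures.}
Take distinct indices $i_1,i_2,\dots$ and sets $A_{i_1},A_{i_2},\dots$ of
the permitted densities. The \emph{cells of stage $k$} are the subsets of
the source alphabet obtained by fixing certain coordinates. There are three
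kinds, and each cell has a \emph{cap}:
\[
\begin{array}{c|ccc}
\text{fixed coordinates}&x_0&x_S&(x_0,x_S)\\\hline
\text{cap}&P(x_0)&K^k\alpha(S)&K^k\alpha_0(S)P(x_0)
\end{array}
\]
Here $S$ runs over the nonempty subsets of
$[m]\setminus\{i_1,\dots,i_k\}$. For $k\ge1$, these cells form at most
$2^m-1$ partitions of the alphabet.

We construct measures $\nu_k$ that respect all caps of stage $k$. In
particular, $\|\nu_k\|\le1$. Let $\nu_0$ be the restriction of $P$ to
$G(b,\log r)$. It respects the caps of stage $0$ by \eqref{typical}. Given
$\nu_{k-1}$, write $i=i_k$ and put
\[
\xi_u=1\{\Phi_i(u)\in A_i\}\quad(u\in\cX_i),\qquad
\nu'(x)=\nu_{k-1}(x)\,\xi_{x_i}/\mu_i .
\]
Define $\nu_k(x)$ by multiplying $\nu'(x)$ by the least of the numbers
$\min\{1,\mathrm{cap}(C)/\nu'(C)\}$, where $C$ runs over the cells of stage
$k$ that contain $x$. (If $\nu'(x)=0$, put $\nu_k(x)=0$.) Then $\nu_k$
respects the caps, and
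\begin{equation}\label{loss}
\|\nu_{k-1}\|-\|\nu_k\|\le\Psi
:=\|\nu_{k-1}\|-\|\nu'\|+\sum_C\bigl(\nu'(C)-\mathrm{cap}(C)\bigr)_+ .
\end{equation}
Note that $\nu_k$ and $\Psi$ depend only on the first $k$ indices, their
sets, and their extractors.

\emph{Step 2: The expected loss.}
Condition on $\Phi_{i_1},\dots,\Phi_{i_{k-1}}$. Then $\nu_{k-1}$ is fixed,
and the $\xi_u$ are independent Bernoulli variables with mean $\mu_i$.
Hence $\E\|\nu'\|=\|\nu_{k-1}\|$. For each cell,
\[
\nu'(C)=\sum_u\xi_u\,\nu_{k-1}(C\cap\{x_i=u\})/\mu_i
\]
is a sum of independent terms, with mean $\nu_{k-1}(C)$.

Let $C$ be of the second or third kind, and write its cap as $K\tau$. The
cap of stage $k-1$ for $S$ shows that the mean is at most $\tau$. The cap
of stage $k-1$ for $S\cup\{i\}$, together with \eqref{recursion} and
$\mu_i\ge2^{-b_i}$, shows that every term is at most $\tau$. By
Proposition~\ref{excess}, the expected excess of $C$ is at most
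$\nu_{k-1}(C)/(2K)$. So these cells contribute at most $2^m/(2K)\le\eta$ to
$\E\Psi$.

For a cell of the first kind, the mean is at most $P(x_0)$ and every term
is at most $K^mP(x_0)/r$. The expected excess is at most the standard
deviation, hence at most $P(x_0)\sqrt{K^m/r}\le\eta P(x_0)$. Therefore
$\E\Psi\le2\eta$.

\emph{Step 3: Concentration.}
Let $a=|A_i|$ and $w_u=\nu_{k-1}\{x_i=u\}/\mu_i$. The cap of stage $k-1$
for $S=\{i\}$ gives $w_u\le K^m/(ra)$, and we have $\sum_u\mu_iw_u\le1$.
Changing $\xi_u$ from $0$ to $1$ adds to $\nu'$ a measure of mass $w_u$.
This changes $\|\nu'\|$, and the total excess of each partition, by at most
$w_u$. So it changes $\Psi$ by at most $2^mw_u$.
Proposition~\ref{bernstein}, with $c=2^mK^m/(ra)$, $V=2^mc$, and $t=\eta$,
gives
\begin{equation}\label{tail}
\Pr\{\Psi>3\eta\}\le\exp\Bigl(-\frac{ra}{4K^{m+2}}\Bigr).
\end{equation}

\emph{Step 4: The union bound.}
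We use \eqref{tail} only for lists with $|A_{i_1}|\le\dots\le|A_{i_k}|$.
Let $b_{\max}=\max_ib_i$. The number of subsets of $\cY_i$ with a given
size $a'$ and density at least $2^{-b_i}$ is at most $(\e2^{b_i})^{a'}$. So
at most $\e^{(b_{\max}+2)a}$ permitted subsets have size at most $a$. There
are at most $\e^{m^2}$ lists of distinct indices. Hence the probability
that $\Psi>3\eta$ for some list with nondecreasing sizes is at most
\[
\e^{m^2}\sum_{a\ge1}\exp\Bigl(m(b_{\max}+2)a-\frac{ra}{4K^{m+2}}\Bigr)
\le\sum_{a\ge1}\e^{-(s+1)a}\le\e^{-s}.
\]

Suppose that this does not happen. Given a box, list its sides in order of
size. By \eqref{loss}, $\|\nu_m\|\ge\|\nu_0\|-\delta$. By construction,
$\nu_m(x_0)$ is at most both $P(x_0)$ and $P\{X_0=x_0,Y\in A\}/\mu(A)$.
Summing over $x_0$ proves \eqref{boxbound}.
\end{proof}

We now derive the upper and lower bounds.

\begin{lemma}\label{direct}
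There is a constant $\kappa_m$, depending only on $m$, for which the
following holds. Let $b_*\in\mathbf{Z}_{\ge0}$, $\delta\in(0,1)$, $s>0$,
and
\[
\gamma=\log(s+b_*+1)+\kappa_m\log(2/\delta).
\]
With probability at least $1-\e^{-s}$, the inequality
\[
d_\cB(X\mid\Phi)\le\epsilon_\cB(\gamma)+\delta
\]
holds for all budgets $\cB$ such that $\min\{b_i,\ell_i\}\le b_*$ for all
$b\in\cB$ and $i\in[m]$.
\end{lemma}

\begin{proof}
Let $\sigma=\log(2m/\delta)$. Apply Theorem~\ref{box} to each vector
$(v_i+1+\sigma)_{i\in[m]}$ with $v\in\{0,\dots,b_*\}^m$, using $\delta/2$
for $\delta$ and $s+m\ln(b_*+1)$ for $s$. The value
\[
r=4(6m2^m/\delta)^{m+2}\bigl(s+m\ln(b_*+1)+m(b_*+\sigma+m+4)\bigr)
\]
serves for all $v$, and all the conclusions hold together with probability
at least $1-\e^{-s}$. For a suitable $\kappa_m$ we have
$\gamma\ge\log r+m(1+\sigma)$, so that
\[
G(v,\gamma)\subseteq G\bigl((v_i+1+\sigma)_{i\in[m]},\log r\bigr).
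\]

Let $\Pi$ obey $\cB$. For a leaf $\lambda$, let $t_i(\lambda)$ be the
number of bits written by agent $i$ on the way to $\lambda$, and let
$A_i(\lambda)$ be the set of its inputs that are consistent with those
bits. Then $\Pi^{-1}(\lambda)$ is the box $A(\lambda)$ with these sides.
Running $\Pi$ on $U$, with agent $i$ replaced by fair coin tosses, shows
that
\begin{equation}\label{kraft}
\sum_\lambda2^{-t_i(\lambda)}\prod_{j\ne i}\mu_j(\lambda)=1 .
\end{equation}
Call $\lambda$ \emph{thick} if
$\mu_i(\lambda)\ge2^{-t_i(\lambda)-\sigma}$ for all $i$. By \eqref{kraft},
the other leaves have total volume at most $m2^{-\sigma}=\delta/2$.

Let $\lambda$ be thick, and choose $b\in\cB$ with $t_i(\lambda)\le b_i+1$
for all $i$. A nonempty side has density at least $2^{-\ell_i}$, so
$\mu_i(\lambda)\ge2^{-v_i-1-\sigma}$ with $v=b\wedge\ell$. Thus the left
side of \eqref{boxbound} for $A(\lambda)$ is at least
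$\mu(A(\lambda))(1-\epsilon_\cB(\gamma)-\delta/2)_+$. Summing over the
thick leaves, we obtain
\[
1-\sd(P_{X_0\Pi(Y)},P_{X_0}P_{\Pi(U)})\ge1-\epsilon_\cB(\gamma)-\delta .
\qedhere
\]
\end{proof}

\begin{remark}
The argument borrows three ideas. Doubly-exponential concentration of
random bins is taken from \cite[Sec.~4]{Yang}. Comparing two laws on boxes
in one direction only is the corruption method of communication complexity
\cite{Yao,Razborov}. Removing a little mass to control large values is in
the spirit of the deletion method \cite{JR}.

A direct combination of the first two does not suffice. The concentration
in \cite{Yang} is limited by the \emph{weakest} source, while the number of
boxes is governed by their \emph{largest} side. We therefore expose the
extractors in an order that depends on the box, so that each extractor pays
only for sides no larger than its own. The caps keep enough entropy for the
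extractors that are exposed later.
\end{remark}

\begin{lemma}\label{converse}
For all extractors $\varphi$, all budgets $\cB$, and all $\gamma>0$,
\[
d_\cB(X\mid\varphi)\ge\epsilon_\cB(-\gamma)-(m+1)2^{m-\gamma}.
\]
\end{lemma}

\begin{proof}
Let $b\in\cB$ attain the maximum in $\epsilon_\cB(-\gamma)$, and put
$v=b\wedge\ell$. Each agent $i$ writes the first $v_i$ bits of its string.
Agent $j$ then uses its free bit to raise an alarm if, for some $S\ni j$,
its own string and the prefixes written by $S\setminus j$ are those
produced by some $x_S$ with
\[
\imath(x_S)<\ell_j+v(S\setminus j)-\gamma .
\]
The listener raises an alarm if, for some nonempty $S$, the prefixes
written by $S$ are those produced by some $x_S$ with
$\imath(x_S\mid X_0)<v(S)-\gamma$.

On input $Y$, there is an alarm whenever $X\notin G(v,-\gamma)$. A law has
fewer than $2^t$ points of probability above $2^{-t}$. So on input $U$,
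each of the at most $(m+1)2^m$ tests raises an alarm with probability at
most $2^{-\gamma}$.
\end{proof}

\begin{remark}
Each test is the usual counting converse of \cite[Lemma~2.1.2]{Han} and
\cite[Lemma~3.10]{Yang}. Lemma~\ref{direct} says that no interactive
protocol does essentially better against random bins. For fixed $s$ and
$\delta$, the two bounds differ by a shift of $\log(b_*+1)+O(1)$ bits,
whatever the sizes of the alphabets.
\end{remark}

For a general source, let $\uH(X_S)$ and $\uH(X_S\mid X_0)$ be the limits
inferior in probability of $\frac1n\imath(X_S^{(n)})$ and
$\frac1n\imath(X_S^{(n)}\mid X_0^{(n)})$. For a stationary memoryless
source, they are the single-letter entropies $H(X_S)$ and
$H(X_S\mid X_0)$.

\begin{theorem}\label{region}
Suppose that $\uH(X_i\mid X_0)>0$ for all $i\in[m]$. Then
$R\in\cR_\Gamma(X)$ if and only if, for all $c\in\Gamma$ and
$j\in S\subseteq[m]$,
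\begin{align}
R_j+\sum_{i\in S\setminus j}\min\{c_i,R_i\}&\le\uH(X_S),
 \label{agentbound}\\
\sum_{i\in S}\min\{c_i,R_i\}&\le\uH(X_S\mid X_0).\label{listenerbound}
\end{align}
If the source is stationary and memoryless and one of these inequalities
fails, then for all $\theta$ close to $1$, the distance tends to $1$ for
every sequence of extractors.
\end{theorem}

\begin{proof}
For $i\in S$ we have $\uH(X_S)\ge\uH(X_S\mid X_0)\ge\uH(X_i\mid X_0)>0$.
The first inequality holds because
$P\{\imath(X_S)<\imath(X_S\mid X_0)-t\}\le2^{-t}$.

Suppose that \eqref{agentbound} and \eqref{listenerbound} hold, and fix
$\theta$. Choose $\zeta>0$ such that $\theta H+2\zeta<H$ for each of the
finitely many right sides $H$. Apply Lemma~\ref{direct} with
$b_*=\max_i\ell_i$, $\delta=1/n$, and $s=2^{\zeta n}$. For large $n$ we
have $\gamma\le2\zeta n$. Every threshold occurring in
$\epsilon_{\cB_n}(\gamma)$ is then at most $n(\theta H+2\zeta)$ for the
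corresponding $H$. Hence $\epsilon_{\cB_n}(\gamma)\to0$. So $R$ is
achievable, and the random extractors fail with probability at most
$\exp(-2^{\zeta n})$.

Suppose that an inequality with right side $H$ fails. For $\theta$ close to
$1$, small $\zeta>0$, and large $n$, the corresponding threshold in
$\epsilon_{\cB_n}(-\zeta n)$ exceeds $n(H+\zeta)$. So
$\epsilon_{\cB_n}(-\zeta n)$ does not tend to $0$, and in the memoryless
case it tends to $1$. Lemma~\ref{converse} finishes the proof.
\end{proof}

If $\Gamma$ contains a vector $c\ge R$, the conditions reduce to
$R(S)\le\uH(X_S\mid X_0)$, as in \cite[Theorem~3.12]{Yang}. The next two
corollaries show what is gained with less discussion. In both, the source
is stationary and memoryless, $H(X_i)>0$ for all $i\in[m]$, and $X_0$ is
constant. Then \eqref{listenerbound} follows from \eqref{agentbound}.

\begin{corollary}\label{two}
For $m=2$ and $\Gamma=\{(c_1,c_2)\}$, the region is given by
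$R_1\le H(X_1)$, $R_2\le H(X_2)$, and
\[
R_1+\min\{c_2,R_2\}\le H(X_1,X_2),\qquad
R_2+\min\{c_1,R_1\}\le H(X_1,X_2).
\]
If $X_1$ and $X_2$ are dependent, then $(H(X_1),H(X_2))$ is achievable if
and only if
\[
c_1\le H(X_1\mid X_2)\quad\text{and}\quad c_2\le H(X_2\mid X_1).
\]
\end{corollary}

For $c_1=c_2=c$, this region is the union of the pentagon of \cite{Yang}
and the rectangle $R_i\le\min\{H(X_i),H(X_1,X_2)-c\}$. It need not be
convex. Time sharing fails because the tester can spend its whole budget on
one part of the block.

\begin{corollary}\label{many}
For $\Gamma=\{c\ge0:c([m])\le C\}$, the vector $(H(X_i))_{i\in[m]}$ is
achievable if and only if $C\le H(X_S\mid X_j)$ whenever $j\in S$ and the
sources indexed by $S$ are not mutually independent.
\end{corollary}

\begin{proof}
Condition \eqref{agentbound} becomes
$\min\{C,\sum_{i\in S\setminus j}H(X_i)\}\le H(X_S\mid X_j)$. The sum
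equals the right side for independent sources and exceeds it otherwise.
\end{proof}

The region of \cite{Yang} is achieved by any pairwise independent hash
family. This is no longer so here.

\begin{example}
Let $X_1^{(n)}=X_2^{(n)}$ be uniform on $\mathbf{F}_2^n$. By
Corollary~\ref{two}, $R_1=R_2=1-c$ is achievable when $c_1=c_2=c<1/2$. But
if the extractors are affine and $\ell_1+\ell_2>n$, some nontrivial parity
of $(Y_1,Y_2)$ is constant. The two free bits then give distance at least
$1/2$.
\end{example}

\section{Refined Analysis}\label{refined}

We first show that the extractors need not depend on the source law, the
rates, or the budget. In particular, the rateless permutations proposed in
\cite[Sec.~5]{Yang} exist in our setting too.

\begin{theorem}\label{universal}
Fix finite alphabets $\cX_0,\dots,\cX_m$. There are maps
$\varphi_i^{(n)}:\cX_i^n\to\{0,1\}^{\ceil{n\log|\cX_i|}}$ with the
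following property. Take any stationary memoryless source on these
alphabets with $H(X_i\mid X_0)>0$ for all $i\in[m]$, any $\Gamma$, any
$R\in\cR_\Gamma(X)$, and any $\theta\in(0,1)$. Then the truncations of the
maps to the lengths \eqref{scaling} satisfy $d_{\cB_n}\to0$. If
$|\cX_1|,\dots,|\cX_m|$ are powers of $2$, the maps can be bijections.
\end{theorem}

\begin{proof}
Truncations of pure-random-bin maps are pure-random-bin maps. Apply
Lemma~\ref{direct}, with $s=n^2$, $\delta=1/n$, and $b_*=\max_i\ell_i$, to
every tuple of lengths and to the uniform law on every joint type class.
There are polynomially many cases, so for large $n$ one realization serves
them all, with $\gamma=O(\log n)$.

On the class of type $Q$, the quantities $\imath(x_S)$ and
$\imath(x_S\mid x_0)$ equal $nH_Q(X_S)$ and $nH_Q(X_S\mid X_0)$ up to
$O(\log n)$. Hence $\epsilon_{\cB_n}(\gamma)=0$ for large $n$ and all $Q$
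in a fixed neighborhood of the source law. A memoryless source is a mixture
of these uniform laws, and $d_{\cB_n}$ is convex in the source law. So
$d_{\cB_n}$ is at most $1/n$ plus the probability that the type lies
outside the neighborhood.

For the last claim, use independent uniformly random bijections. The
variables $\xi_u$ in the proof of Theorem~\ref{box} are then independent
Bernoulli variables conditioned on their sum being equal to its mean. This
mean is an integer and is the most likely value, so it has probability at
least $1/(|\cX_i|^n+1)$. Thus \eqref{tail} worsens by a factor of at most
$|\cX_i|^n+1$, which the choice $s=n^2$ absorbs.
\end{proof}

Next we ask how far from one-to-one the extractors have to be.

\begin{theorem}\label{threshold}
Let $X_1^{(n)}$ be uniform on $\{0,1\}^n$, and obtain $X_2^{(n)}$ by
flipping its bits independently with probability $p\in(0,1/2)$. Let $X_0$
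be constant, $0<c<h(p)$, $\cB_n=\{(\floor{cn},\floor{cn})\}$, and
$\ell_1=\ell_2=n-k_n$ with $0\le k_n\le n$.
\begin{enumerate}
\item If $k_n-\log n\to\infty$, there are extractors with
$d_{\cB_n}\to0$.
\item If $k_n-\log n+\log\log n\to-\infty$, then $d_{\cB_n}\to1$ for all
extractors.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Apply Lemma~\ref{direct} with $s=1$ and $b_*=\floor{cn}$, and let
$\delta\to0$ so slowly that $\gamma\le k_n$. The conditions for $|S|=1$
always hold. Those for $S=\{1,2\}$ hold when
$\imath(x_1,x_2)\ge(1+c)n$, which has probability tending to $1$.

2) Put $D=2^{k_n}=o(n/\log n)$, and choose integers $w\to\infty$ with
$wD\log n=o(n)$. Fix $q\in(p,1/2)$, and let
$t=\ceil{3\log n/(1-h(q))}$. Agent $i$ forms the list
$\varphi_i^{-1}(y_i)$ and raises an alarm if it has more than $wD$ members.
If there is no alarm, agent $1$ writes the size of its list and the first
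$t$ bits of each member. This takes $o(n)$ bits. Agent $2$ raises an alarm
if one of these prefixes is within Hamming distance $qt$ of the prefix of a
member of its own list.

On input $Y$, the lists contain the true source strings, so the probability
of an alarm tends to $1$. On input $U$, each list has mean size $D$, and
each pair $(x_1,x_2)$ is listed with probability $D^22^{-2n}$. The expected
number of listed pairs with close prefixes is therefore at most
$D^22^{-t(1-h(q))}\le1/n$. So an alarm has probability at most $2/w+1/n$.
\end{proof}

\begin{remark}
This source also shows that Theorem~\ref{box} has no two-sided version of
the kind supplied by expander mixing in \cite{INW}. Let $k_n=o(n)$ and
$t=\floor{cn/2}$. Let $A_i$ have density $2^{k_n-t}$ and contain the images
of all strings that begin with $t$ zeros. For any extractors,
$P\{Y\in A\}/\mu(A)\ge(2-2p)^t2^{-2k_n}$, which is exponentially large.
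\end{remark}

The protocol of Lemma~\ref{converse} consists of simultaneous messages
followed by one-bit replies. The replies are essential. Call a protocol
\emph{simultaneous} if, for some $b\in\cB$, each agent $i$ writes $b_i+1$
bits that depend on its own string alone.

\begin{theorem}\label{simultaneous}
Suppose that $\uH(X_i\mid X_0)>0$ for all $i\in[m]$ and that only
simultaneous protocols are allowed. Then $R$ is achievable if and only if
$R_i\le\uH(X_i)$ for all $i$ and \eqref{listenerbound} holds for all
$c\in\Gamma$ and all nonempty $S$.
\end{theorem}

\begin{proof}
For necessity, argue as in Theorem~\ref{region}, but let agent $j$ in
Lemma~\ref{converse} perform only the test with $S=\{j\}$.

For sufficiency, fix $\theta$. For $b\in\cB_n$, put
$v_i=\min\{b_i+1+\ceil{\log n},\ell_i\}$. Call
$g_i:\cY_i\to\{0,1\}^{v_i}$ \emph{balanced} if its fibers have equal size.
Let $d(g)$ be the distance obtained when each agent $i$ writes $g_i(y_i)$.
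Given any message map of agent $i$, sort $\cY_i$ by message and cut it into
$2^{v_i}$ equal intervals. The message is constant on all but a fraction
$1/n$ of the intervals. So every simultaneous protocol has distance at most
$2d(g)+2m/n$ for some balanced tuple $g$. It remains to make $d(g)$ small
for all $v$ and all balanced $g$ at once.

For fixed $g$, the maps $g_i\circ\Phi_i$ are pure-random-bin maps. By
\cite[Lemma~3.8]{Yang}, for $r>1$,
\[
\E d(g)\le P\{\imath(X_S\mid X_0)\le v(S)+\log r
 \text{ for some }S\ne\varnothing\}+\tfrac12\sqrt{(2^m-1)/r}.
\]
Take $r=2^{\zeta n}$ with small $\zeta>0$. Then this bound tends to $0$
uniformly in $b$ and $g$. Also, the restriction $\nu$ of $P$ to
$\{x:P(x_i)\le2^{-\ell_i}/r\text{ for all }i\}$ has mass tending to $1$.
Put
\[
O=\sum_{x_0,z}\min\bigl\{\nu\{X_0=x_0,\ g_i(\Phi_i(X_i))=z_i
 \text{ for all }i\},\ P(x_0)2^{-v([m])}\bigr\}.
\]
Then $\|\nu\|-d(g)\le O\le1-d(g)$.

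Number the sources so that $\ell_1\le\dots\le\ell_m$, and let
$O_k=\E[O\mid\Phi_1,\dots,\Phi_k]$. Since the $g_i$ are balanced, $O_k$
depends on $g$ only through $v$ and $g_1,\dots,g_k$. Changing $\Phi_k(u)$
changes $O_k$ by at most $\nu\{X_k=u\}\le2^{-\ell_k}/r$. McDiarmid's
inequality \cite{McD} gives
\[
\Pr\{O_k<O_{k-1}-1/n\}\le\exp(-2r2^{\ell_k}/n^2).
\]
There are at most $(\ell_m+1)^m2^{m\ell_k2^{\ell_k}}$ choices of
$(v,g_1,\dots,g_k)$. So with probability tending to $1$, we have
$O\ge\E O-m/n$ for all $v$ and $g$. In that case,
$d(g)\le1-\|\nu\|+\E d(g)+m/n$, which tends to $0$ uniformly.
\end{proof}

For example, let $X_1=X_2$ be a memoryless fair bit, let $X_0$ be constant,
and let $c_1=c_2=1/2$. The largest symmetric rate is $1$ against
simultaneous protocols, and $1/2$ once replies are allowed.

\section{Private Coins from Noisy Observations of a Common Source}
\label{application}

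Suppose that $m$ sensors observe one phenomenon $X_0$ through independent
noisy channels. Each sensor hashes its readings, erases them, and uses the
result as private coins. An adversary knows $X_0$ exactly and now
\emph{takes part} in the discussion. Full independence from $X_0$ would
limit sensor $i$ to the rate $H(X_i\mid X_0)$ of its noise. We determine
how much of the entropy of the phenomenon it can use as well.

Formally, we add an agent $0$ with input $X_0^{(n)}$. We fix
$c=(c_0,c_1,\dots,c_m)$ and allow agent $i$ to write $b_i+1$ bits, where
$b_i=\floor{\theta nc_i}$. The distance is the supremum of
$\sd(P_{\Pi(X_0,Y)},P_{\Pi(X_0,U)})$ over these protocols, and
achievability is otherwise as in Definition~\ref{achievable}. Put
\[
F_i(t)=\min\{H(X_i\mid V):\ V-X_0-X_i\text{ is a Markov chain},\
 I(V;X_0)\le t\}.
\]
This function is continuous, nonincreasing, and at least
$H(X_i\mid X_0)$.

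Agent $0$ has no random extractor, so Theorem~\ref{box} does not cover its
side of a box. We handle that side by sampling, in the manner of Maurey's
empirical method \cite{Pisier}. Fix $i$ and $v\ge0$. For a law $Q$ on the
support of $X_0$, let $P^Q(x_0,x_i)=Q(x_0)P(x_i\mid x_0)$ and
\[
\beta_i(Q,r)=P^Q\bigl\{P^Q(X_i)>2^{-\ell_i}/r\ \text{ or }\
 P(X_i\mid X_0)>2^{-v}/r\bigr\}.
\]

\begin{lemma}\label{sampling}
Let $\cX_0$ be finite, $\delta\in(0,1)$, and
$r\ge16\delta^{-3}(\ln|\cX_0|+v+2)$. There is an extractor $\varphi_i$ such
that, for every $Q$ and every $A_i\subseteq\cY_i$ of density
$\mu_i\ge2^{-v}$,
\[
P^Q\{\varphi_i(X_i)\in A_i\}\ge\mu_i\bigl(1-\beta_i(Q,r)-\delta\bigr).
\]
\end{lemma}

\begin{proof}
Let $\tau=2^{-\ell_i}/r$. For a sequence $z=(z_1,\dots,z_a)$ in the support
of $X_0$, define
\[
\nu_z(u)=\min\Bigl\{\frac1a\sum_{t=1}^aP(u\mid z_t),\
 \frac\tau\delta\Bigr\}\qquad(u\in\cX_i).
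\]
Let $|A_i|=a$. Proposition~\ref{bernstein}, with $c=V=1/(\delta ra)$ and
$t=\delta/2$, shows that
\begin{equation}\label{sampled}
\nu_z(\Phi_i^{-1}(A_i))/\mu_i\ge\|\nu_z\|-\delta/2
\end{equation}
fails with probability at most $\exp(-\delta^3ra/16)$. There are at most
$(\e2^v|\cX_0|)^a$ pairs $(z,A_i)$ of size $a$. The total failure
probability is at most $\sum_{a\ge1}\e^{-a}<1$. Fix a realization
$\varphi_i$ that satisfies \eqref{sampled} for all pairs.

Given $Q$ and $A_i$, draw $z_1,\dots,z_a$ independently from $Q$. Let
$\rho(u)$ be the sum of the terms $P(u\mid z_t)/a$ for which $(z_t,u)$ lies
outside the event defining $\beta_i(Q,r)$. Each term is at most
$2^{-v}/(ra)\le\tau$. Also $\E\rho(u)\le\tau$ and
$\sum_u\E\rho(u)=1-\beta_i(Q,r)$. Since
$\nu_z\ge\min\{\rho,\tau/\delta\}$, Proposition~\ref{excess} gives
$\E\|\nu_z\|\ge1-\beta_i(Q,r)-\delta/2$. Now average \eqref{sampled} over
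$z$ and use $\E\nu_z(u)\le P^Q(u)$.
\end{proof}

\begin{theorem}\label{active}
Let the source be stationary and memoryless with finite alphabets. Suppose
that $X_1,\dots,X_m$ are conditionally independent given $X_0$ and that
$H(X_i\mid X_0)>0$ for all $i\in[m]$. When agent $0$ takes part, $R$ is
achievable if and only if
\[
\min\{c_i,R_i\}\le H(X_i\mid X_0)\quad\text{and}\quad R_i\le F_i(c_0)
\qquad\text{for all }i\in[m].
\]
\end{theorem}

\begin{proof}
Suppose that the first inequality fails. Then agent $i$ writes a prefix,
and agent $0$ performs the listener's test of Lemma~\ref{converse} with
$S=\{i\}$. Suppose that the second fails. Then
$\theta R_i>F_i(\theta c_0)$ for $\theta$ close to $1$. Agent $0$ writes
the message of Proposition~\ref{helper}(1), and agent $i$ announces whether
its string lies in the image of the corresponding list. In both cases the
distance tends to $1$ for $\theta$ close to $1$.

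Now suppose that the inequalities hold, and fix $\theta$. It suffices to
obtain distance at most $2m\eta+o(1)$ for each fixed $\eta\in(0,1/m)$, and
then to let $\eta\to0$ slowly. Take the extractors of
Lemma~\ref{sampling} with $\delta=\eta/2$, with $v$ equal to
$v_i=\min\{b_i,\ell_i\}+1+\log n$, and with $r=2^{\zeta n}$, where
$0<\zeta<(1-\theta)\min_iH(X_i\mid X_0)$.

A leaf of a protocol now corresponds to a set $B\times A$, where
$B\subseteq\cX_0^n$ and $A$ is a box. On input $(X_0,U)$, it has
probability $P(B)\mu(A)$. Let $Q_B$ be the law of $X_0^{(n)}$ conditioned
on $B$. Call a leaf of positive probability \emph{good} if, for all
$i\in[m]$,
\[
\mu_i\ge2^{-v_i}\quad\text{and}\quad\beta_i(Q_B,r/\eta)\le\eta^2/2 .
\]
By the argument of \eqref{kraft}, the first condition fails for some $i$
with probability at most $m/n$. For the second, fix the value of $U$. The
sets $B$ of the leaves that can then be reached partition $\cX_0^n$ into at
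most $2^{b_0+1}$ parts. The first event in $\beta_i(Q_B,r/\eta)$ puts
$X_i^{(n)}$ in a list that depends on the part and has size at most
$2^{\ell_i}r/\eta$. Since $\theta R_i+\zeta<F_i(\theta c_0)$,
Proposition~\ref{helper}(2) shows that the average probability of this
event tends to $0$, uniformly over such partitions. The average probability
of the second event tends to $0$ by the law of large numbers. By Markov's
inequality, the good leaves have probability $1-o(1)$, uniformly over
protocols.

For a good leaf, let
\[
B_i=\{x_0\in B:P\{Y_i\in A_i\mid x_0\}<(1-\eta)\mu_i\}.
\]
Suppose that $Q_B(B_i)\ge\eta$. Then $Q_{B_i}\le Q_B/\eta$, so
$\beta_i(Q_{B_i},r)\le\beta_i(Q_B,r/\eta)/\eta\le\eta/2$.
Lemma~\ref{sampling} with $Q=Q_{B_i}$ then contradicts the definition of
$B_i$. Hence $Q_B(B_i)<\eta$ for all $i$. By conditional independence,
\[
P\{X_0^{(n)}\in B,Y\in A\}\ge(1-m\eta)(1-\eta)^mP(B)\mu(A)
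\ge(1-2m\eta)P(B)\mu(A).
\]
Summing over the good leaves completes the proof.
\end{proof}

Thus sensor $i$ can work at rate $F_i(c_0)$ as long as
$c_i\le H(X_i\mid X_0)$. Beyond this point, its rate drops at once to
$H(X_i\mid X_0)$. The link between privacy amplification and coding with a
helper is due to Watanabe and Oohama \cite{WO}, who treat one source, a
random hash function, and an eavesdropper who stores a summary in advance.
In Theorem~\ref{active}, the adversary knows the extractors beforehand,
keeps all its data, and interacts.

\section{Conclusion}

We determined the rates of separate random number generation against a
tester whose parts have limited communication. Against suitable extractors,
such a tester can do essentially nothing better than collect more bits in
one place than the sources have entropy. Below that point, the
joint-entropy constraints disappear.

Our extractors are random tables, and we do not know an explicit
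construction for general sources. Our proofs also do not cover quantum
testers, agents that hold several outputs, or a speaking listener when the
sources are conditionally dependent.

\appendix
\section{Useful Facts}

\begin{proposition}\label{excess}
Let $\rho$ be a finite sum of independent random variables with values in
$[0,\tau]$, and suppose that $\E\rho\le\tau$. Then
$\E(\rho-K\tau)_+\le\E\rho/(2K)$ for every $K>0$.
\end{proposition}

\begin{proof}
We may assume that $\tau>0$. The variance of $\rho$ is at most
$\tau\E\rho$, so $\E\rho^2\le2\tau\E\rho$. Now use
$(z-K\tau)_+\le z^2/(4K\tau)$.
\end{proof}

The next fact is a standard variance form of the bounded differences
inequality (cf.\ \cite{AKS}).

\begin{proposition}\label{bernstein}
Let $\Psi$ be a function of finitely many independent Bernoulli variables
$\xi_u$ of mean $\mu$. Suppose that changing $\xi_u$ changes $\Psi$ by at
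most $c_u\le c$, and that $\sum_u\mu c_u^2\le V$. Then, for
$0<t\le2V/c$,
\[
\Pr\{\Psi>\E\Psi+t\}\le\e^{-t^2/(4V)}.
\]
The same bound holds for $-\Psi$.
\end{proposition}

\begin{proof}
The Doob martingale of $\Psi$ has differences $(\xi_u-\mu)\Delta_u$, where
$\Delta_u$ is determined by the earlier variables and $|\Delta_u|\le c_u$.
Let $\lambda=t/(2V)\le1/c$. Since $\e^z\le1+z+z^2$ for $|z|\le1$, the
conditional expectation of $\e^{\lambda(\xi_u-\mu)\Delta_u}$ is at most
$\e^{\lambda^2\mu c_u^2}$. Markov's inequality gives the bound
$\e^{-\lambda t+\lambda^2V}$.
\end{proof}

\begin{proposition}[Coding with a helper \cite{Wyner,AK,AGK}]
\label{helper}
Let $(X_0,X_i)$ be stationary and memoryless with finite alphabets, and let
$t\ge0$ and $\zeta>0$. Consider a map $T$ on $\cX_0^n$ and, for each of its
values $z$, a list $L(z)\subseteq\cX_i^n$.
\begin{enumerate}
\item There are maps with at most $2^{\floor{nt}}$ values, and lists of
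size at most $2^{n(F_i(t)+\zeta)}$, such that
$P\{X_i^{(n)}\in L(T(X_0^{(n)}))\}\to1$.
\item The maximum of this probability, over maps with at most $2^{nt+1}$
values and lists of size at most $2^{n(F_i(t)-\zeta)}$, tends to $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part 1 is the coding theorem of \cite{Wyner,AK}, with $L(z)$ the set of
possible outputs of the decoder when the helper sends $z$. For part 2,
random binning turns the lists into a code of rate $F_i(t)-\zeta/2$ and
lowers the success probability by at most $o(1)$. The strong converse of
\cite{AGK} then applies.
\end{proof}

\end{document}
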